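# Which Nuisances Can Be Augmented Away? Provable Limits of Noise-Aligned Augmentation for Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint-embedding methods learn to ignore a nuisance when fresh copies of it are injected during augmentation. For linear encoders and additive Gaussian noise, Van Assel et al. showed that a fixed relative injection strength $\alpha$ suffices at every noise magnitude. Many real nuisances, such as pose, zoom and viewpoint, are instead transformations that do not commute. We determine for which groups of transformations the guarantee survives, allowing arbitrary nonlinear encoders.

For Gaussian noise on a connected Lie group there are exactly three regimes. The worst-case share of a feature's variance explained by the nuisance is of order $\alpha^{-2}$ under polynomial growth, is $\alpha^{-1+o(1)}$ for the other amenable groups, and equals $1$ for non-amenable groups. Rigid motions, zoom with shift, and affine warps realize the three cases. For arbitrary noise laws on an arbitrary group, a uniform guarantee exists if and only if the commutator subgroup is finite. We also give both classifications for normalized encoders, which turn out to be more robust than whitened ones.

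## 1 Introduction

In Self-Supervised Learning (SSL), the two views of a sample inherit whatever nuisance that sample already contains. An encoder can therefore align the views by reading the nuisance. The natural remedy is to corrupt each view again with the same kind of noise, until the original corruption is lost among the new ones. This paper asks when that remedy works.

### 1.1 Additive nuisances

Van Assel, Ibrahim, Biancalani, Regev and Balestriero [1] study linear models with additive Gaussian noise, re-injected at relative strength $\alpha$. Joint-embedding discards the noise once
$$\alpha^2>(1-\delta)/\delta, \tag{1}$$
where $\delta$ measures how well the weakest useful feature survives augmentation. The noise magnitude does not appear in (1), whereas the threshold for reconstruction grows with it. This is their explanation for the benefit of latent space prediction, and it has since guided view design [2].

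### 1.2 Nuisances that do not commute

A sum does not record which term came first, but a composition can. After many random zooms and shifts, the total shift is dominated by the steps taken at the most extreme zoom, which may belong to the original corruption. After many random linear warps, the most stretched direction is essentially fixed by the first few. An analysis based on covariances sees neither effect.

### 1.3 Contributions

We measure the *leakage* of a nuisance by the largest feature variance it can explain after augmentation (Section 3).

1. For Gaussian noise of unknown magnitude, we find the leakage exponent of every connected Lie group (Theorem 4.1). The threshold $\alpha^2\asymp1/\delta$ of (1) either persists, becomes $\delta^{-2+o(1)}$, or becomes infinite.
2. For unrestricted noise laws, we characterize the groups on which leakage vanishes uniformly (Theorem 4.2). On all other groups its worst-case value is $1$ at every augmentation strength.
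3. We show that for non-amenable nuisances, reconstruction can succeed without any noise injection while joint-embedding fails for every injection law (Corollary 4.3).

## 2 Background

**Spectral theory of joint-embedding.** Optimal unrestricted encoders span the top eigenfunctions of the augmentation operator [3]. Gaussian models can be solved with Hermite polynomials [4]. Balestriero and LeCun [5] show that a nuisance is captured when the views preserve it better than the $k$-th signal direction. Section 3 is a version of this known principle. Our subject is the size of the nuisance eigenvalue.

**Maximal correlation of sums.** Dembo, Kagan and Shepp [6] proved that one term of an i.i.d. sum of $n$ terms explains at most $1/n$ of the variance of any function of the sum. See [7] for recent extensions. Our theorems describe what remains of this inequality for products.

**Forgetting on groups.** Whether a fixed random walk forgets its first steps is the subject of Poisson boundary theory [8–10]. The countable groups on which every walk has trivial boundary are characterized in [11]. Quantitative bounds include gradient estimates under polynomial growth [12] and $L^1$ gradient estimates on certain solvable groups [13].

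**What is missing.** A guarantee like (1) must be uniform in the noise. It must also cover whitened features supported on rare events, which total variation does not directly control. To our knowledge, the middle case of Theorem 4.1 and Theorem 4.2 are new. The outer cases of Theorem 4.1 follow quickly from classical results.

## 3 Leakage Controls Nonlinear Joint-Embedding

### 3.1 Data, Noise and Augmentation

A group $G$ acts on inputs from the right. A clean sample $x$ is observed as $x\gamma$, where the nuisance $\gamma\sim\mu$ is independent of $x$. A view is $\theta(x\gamma\gamma')$, where $\gamma'\sim\nu$ is injected noise and $\theta$ is any further independent augmentation. The invariance loss is
$$\mathcal L(f)=\mathbb E\,\big|f(\theta_1(x\gamma\gamma_1'))-f(\theta_2(x\gamma\gamma_2'))\big|^2 .$$

Let $\mathcal L^\circ(f)$ be the ideal loss, in which $\gamma$ is also redrawn for each view. A single view has the same law in both losses, so any anti-collapse term depending on that law is unchanged.

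We define two leakages:
$$\rho^2(\mu,\nu)=\sup_{\operatorname{Var}F(\gamma\gamma')\le1}\operatorname{Var}\mathbb E[F(\gamma\gamma')\mid\gamma],\qquad
\bar\rho^2(\mu,\nu)=\sup_{|F|\le1}\operatorname{Var}\mathbb E[F(\gamma\gamma')\mid\gamma].$$
Here $F$ takes values in any Euclidean space, and variances are summed over coordinates.

The first is the squared maximal correlation of $\gamma$ and $\gamma\gamma'$. It concerns *whitened* encoders, as in [1] and VICReg. The second concerns *normalized* encoders, as in SimCLR and BYOL. We always have $\bar\rho^2\le\rho^2\le1$.

### 3.2 Consequences for the Learned Encoder

**Proposition 3.1.** For every data law and every square-integrable encoder,
$$(1-\rho^2)\,\mathcal L^\circ(f)\le\mathcal L(f)\le\mathcal L^\circ(f).$$
If $|f|\le1$, then also $\mathcal L^\circ(f)-\mathcal L(f)\le2\bar\rho^2$.

This bound allows signal and noise to be intertwined. When they occupy separate coordinates, as in [1], leakage gives a sharp threshold.

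In this *separated model*, the input is $(x,\phi(\gamma))$ and a view is $(v,\phi(\gamma\gamma'))$. Here $v$ is an augmented version of the square-integrable signal $x$, and $\phi$ is an injective rendering of the nuisance with $\operatorname{Cov}\phi(\gamma)\preceq\lambda I$. Assume that the form $f\mapsto\operatorname{Var}\mathbb E[f(v)\mid x]$ on centered functions is compact, and let $\delta$ be its $k$-th eigenvalue. Let $\eta^2$ be the $k$-th eigenvalue of $\operatorname{Cov}\mathbb E[x\mid v]$.

**Proposition 3.2.** In the separated model, consider all measurable encoders into $\mathbb R^k$.

- **Joint-embedding.** Minimize $\mathcal L$ subject to zero mean and identity covariance. If $\rho^2<\delta$, every minimizer is a function of $v$ alone. If $\rho^2>\delta$, no function of $v$ alone is a minimizer.
- **Reconstruction.** Minimize squared reconstruction error with an affine decoder. If $\lambda\rho^2<\eta^2$, every optimal encoder is a function of $v$ alone.

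Additive Gaussian noise has $\rho^2=1/(1+\alpha^2)$, which recovers the form of (1). Proofs are given in the appendix.

## 4 Alignment Requirements for Groups of Transformations

### 4.1 Gaussian Noise of Unknown Magnitude

Let $G$ be a nontrivial connected Lie group and $X_1,\dots,X_d$ a basis of its Lie algebra $\mathfrak g$. Let $g_t$ be the Brownian motion started at the identity with left-invariant generator $\frac12\sum_iX_i^2$, and let $\mu_t$ be its law. For $G=\mathbb R^d$ this is $\mathcal N(0,t\Gamma)$ with $\Gamma=\sum_iX_iX_i^\top$.

Noise of magnitude $\sigma$ with alignment $\alpha$ means $\mu=\mu_{\sigma^2}$ and $\nu=\mu_{\alpha^2\sigma^2}$. Put
$$\Lambda(\alpha)=\sup_{\sigma>0}\rho^2(\mu,\nu),\qquad \bar\Lambda(\alpha)=\sup_{\sigma>0}\bar\rho^2(\mu,\nu).$$

Recall that $G$ is *amenable* if its quotient by its solvable radical is compact. Its volume growth is either polynomial or exponential, and polynomial growth implies amenability [14].

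**Theorem 4.1 (Unknown magnitude).** Let $\alpha\ge1$ and $\varepsilon>0$. Constants depend on $G$, on the basis and, where indicated, on $\varepsilon$.

**(a)** If $G$ has polynomial growth, then
$$c\,\alpha^{-2}\le\bar\Lambda(\alpha)\le\Lambda(\alpha)\le C\alpha^{-2}.$$

**(b)** If $G$ is amenable of exponential growth, then
$$(1+\alpha^2)^{-1/2}\le\Lambda(\alpha)\le C_\varepsilon\alpha^{-1+\varepsilon},\qquad c\,\alpha^{-2}\le\bar\Lambda(\alpha)\le C_\varepsilon\alpha^{-2+\varepsilon}.$$

**(c)** If $G$ is not amenable, then $\Lambda(\alpha)=\bar\Lambda(\alpha)=1$. Moreover,
$$\lim_{\sigma\to\infty}\ \inf_\nu\ \bar\rho^2(\mu_{\sigma^2},\nu)=1,$$
where $\nu$ ranges over all probability laws on $G$.

| Nuisance | Whitened | Normalized | $\alpha^2$ needed for $\Lambda<\delta$ |
|---|---|---|---|
| Rotations, rigid motions | $\alpha^{-2}$ | $\alpha^{-2}$ | $\asymp\delta^{-1}$ |
| Zoom with shift, contrast with brightness | $\alpha^{-1+o(1)}$ | $\alpha^{-2+o(1)}$ | $\delta^{-2+o(1)}$ |
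| Planar affine warps, homographies | $1$ | $1$ | $\infty$ |

The upper bounds in (b) rest on two steps. We first prove a scale-invariant total variation estimate on every amenable Lie group. We then show that total variation controls *squared* maximal correlation for these processes.

### 4.2 Arbitrary Noise Laws

Now let $G$ be any group. Aligned augmentation applies $m$ fresh corruptions, so $\nu=\mu^{*m}$ and $m$ plays the role of $\alpha^2$. Let $\Lambda_m$ and $\bar\Lambda_m$ be the suprema of the two leakages over all countably supported $\mu$.

**Theorem 4.2 (Unknown law).** Exactly one of the following holds.

**(a)** The commutator subgroup $[G,G]$ is finite. Then $\bar\Lambda_m\le\Lambda_m\le Cm^{-1/2}$.

**(b)** $[G,G]$ is infinite, but some finite-index subgroup has finite commutator subgroup. Then $\Lambda_m=1$ for every $m$, while $\bar\Lambda_m\le Cm^{-1/3}$.

**(c)** No finite-index subgroup has finite commutator subgroup. Then $\Lambda_m=\bar\Lambda_m=1$ for every $m$. For every $N$, there is a uniform law on $N$ elements under which $\gamma$ can be recovered from $\gamma\gamma'$ with probability at least $1-(m+1)^2/N$.

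Translations with flips fall under (b). Every non-abelian connected Lie group falls under (c), since it has no proper subgroup of finite index and its commutator subgroup is connected.

The boundary between (b) and (c) is known in algebra from the theory of rewritable products [15]. It differs from the boundary in [11]. For example, the discrete Heisenberg group has trivial Poisson boundary for every law, yet falls under (c).

### 4.3 Comparison of Joint-Embedding and Reconstruction

For additive noise, the amplitude $\lambda$ and the magnitude $\sigma^2$ are proportional. For transformations they are different quantities, since a faint background can be strongly warped. Proposition 3.2 and Theorem 4.1(c) immediately give the following.

**Corollary 4.3.** In the separated model, let $G$ be a non-amenable connected Lie group. Suppose that $\sup_g|\phi(g)|^2<\eta^2$ and $\delta<1$. For all sufficiently large $\sigma$ and every injection law $\nu$, all optimal reconstruction encoders ignore the nuisance, while no encoder that ignores it is optimal for joint-embedding.

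> **Key takeaway.** For Gaussian noise on a connected Lie group, a single augmentation strength protects joint-embedding at every noise magnitude exactly when the group is amenable. For whitened encoders, the cost matches the additive case exactly when the group has polynomial growth.

## 5 Conclusion

The algebra of a nuisance determines how much aligned augmentation is needed to remove it, and whether whitened and normalized encoders behave alike.

Our results concern population objectives. The upper bounds apply to every architecture. The lower bounds use unrestricted encoders that can see the composed transformation, so they leave room for augmentations outside the group, such as masking. We have not removed the $\varepsilon$ in Theorem 4.1(b) or optimized the rates in Theorem 4.2.

---

**Outline of the appendix:**

- Appendix A proves Propositions 3.1 and 3.2.
- Appendix B proves Theorem 4.1.
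- Appendix C proves Theorem 4.2.

## A Proofs for Section 3

### A.1 Proof of Proposition 3.1

Fix $x$ and put $F(g)=\mathbb E_\theta f(\theta(xg))$. By the law of total variance, the contribution of $x$ to $\mathcal L^\circ-\mathcal L$ is $2\operatorname{Var}\mathbb E[F(\gamma\gamma')\mid\gamma]$. Its contribution to $\mathcal L^\circ$ is at least $2\operatorname{Var}F(\gamma\gamma')$. Apply the definitions of the leakages and average over $x$. ∎

### A.2 Proof of Proposition 3.2

**Joint-embedding.** Let $K$ and $Q$ be the operators of the forms $\mathbb E(\mathbb E[f(v)\mid x])^2$ and $\mathbb E(\mathbb E[F(\gamma\gamma')\mid\gamma])^2$. By independence,
$$\mathcal L(f)=2k-2\sum_i\langle f_i,(K\otimes Q)f_i\rangle .$$
Functions of $v$ form an invariant subspace, and $K\otimes Q$ has norm $\rho^2$ on its orthogonal complement.

If $\rho^2<\delta$, Ky Fan's principle places every minimizer in the spectral subspace for $[\delta,1]$, which consists of functions of $v$. If $\rho^2>\delta$, replacing the $k$-th signal eigenfunction by a suitable function of $\gamma\gamma'$ strictly lowers the loss.

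**Reconstruction.** An optimal prediction is a rank-$k$ principal component approximation of $(\mathbb E[x\mid v],\mathbb E[\phi(\gamma)\mid\gamma\gamma'])$. This vector has block-diagonal covariance. Since maximal correlation is symmetric, the second block has norm at most $\lambda\rho^2<\eta^2$. The prediction thus depends on $v$ alone. It has rank $k$, so the decoder is injective and the encoder also depends on $v$ alone. ∎

## B Proof of Theorem 4.1

We write $\|\cdot\|_{\rm tv}$ for the total mass norm, $h\mu$ for a left translate, and $\mu\nu$ for a convolution. Let $P_uF(h)=\mathbb EF(hg_u)$ and $\nabla=(X_1,\dots,X_d)$. Let $|g|$ be the distance to the identity in the left-invariant metric making the $X_i$ orthonormal. We abbreviate $\rho^2(t,T)=\rho^2(\mu_t,\mu_{T-t})$, and likewise for $\bar\rho^2$.

### B.1 Standard facts

**(F1) Weights** [14]. If $G$ is amenable, every finite-dimensional real representation has a block upper triangular form with irreducible diagonal blocks $e^{\chi(g)}O(g)$. Here $O(g)$ is orthogonal and $\chi:G\to\mathbb R$ is a homomorphism, called a *weight*. Such a group has polynomial growth exactly when all weights of $\operatorname{Ad}$ vanish. For $\chi\ne0$, the process $\chi(g_s)$ is a nondegenerate real Brownian motion without drift.

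**(F2) Short times** [16]. The law $\mu_u$ has a smooth positive density. The Bakry–Émery curvature is left-invariant, hence bounded below, so
$$|\nabla P_uF|^2\le\frac Cu\,P_u(F^2) \tag{2}$$
for $u\le1$. In particular,
$$\|e^Y\mu_1-\mu_1\|_{\rm tv}\le C|Y|\qquad(Y\in\mathfrak g). \tag{3}$$

**(F3) Polynomial growth** [12, Ch. VIII]. In this case $G$ is unimodular and volume doubling. Let $V_u$ be the volume of a ball of radius $\sqrt u$. The density $p_u$ of $\mu_u$ is symmetric, and for all $u>0$,
$$p_u(g)\ge\frac c{V_u}e^{-C|g|^2/u},\qquad \big(p_u+\sqrt u\,|\nabla p_u|+u|\partial_up_u|\big)(g)\le\frac C{V_u}e^{-c|g|^2/u}.$$

**(F4) Random matrices** [17, Ch. III]. Let $S_n$ be a product of i.i.d. invertible matrices of size at least two, whose support generates a strongly irreducible proximal semigroup. On projective space, $\sup_{y,z}\mathbb E\operatorname{dist}(S_ny,S_nz)\to0$. Moreover, $S_ny$ converges in law to the unique stationary measure, which has no atoms.

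We record a consequence of (F1). Let $\pi$ be a representation with $b$ blocks, and put
$$\Xi_n=\max_{0\le i<n}\ \sup_{s\in[i,i+1]}\|\pi(g_i^{-1}g_s)^{\pm1}\|.$$
Moment bounds for linear stochastic differential equations give $\mathbb E\,\Xi_n^p\le C_pn$.

Split each increment into its block diagonal and strictly upper triangular parts, and expand the product. Each nonzero term has fewer than $b$ strictly upper triangular factors. Hence, for $s\le n$,
$$\|\pi(g_s)^{\pm1}\|\le(Cn\,\Xi_n)^b\exp\Big(2b\max_\chi\max_{r\le n}|\chi(g_r)|\Big). \tag{4}$$

### B.2 Cases (a) and (c)

**Lower bound for every group.** Let $F$ be the sign of the first exponential coordinate near the identity, and zero elsewhere. As $\sigma\to0$, the first coordinates of $\gamma$ and $\gamma\gamma'$, divided by $\sigma$, converge to a Gaussian pair with correlation $(1+\alpha^2)^{-1/2}$. By Cauchy–Schwarz,
$$\bar\Lambda(\alpha)\ge\lim_{\sigma\to0}\operatorname{Cov}(F(\gamma),F(\gamma\gamma'))^2=\Big(\tfrac2\pi\arcsin(1+\alpha^2)^{-1/2}\Big)^2\ge c\,\alpha^{-2}.$$

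**Upper bound in (a).** Integration by parts, justified by (F3), gives
$$\int\frac{|\nabla p_u|^2}{p_u}=-2\int\partial_up_u\,\log(V_up_u)\le\frac Cu .$$
Since $P_uF(h)=\int F(y)p_u(y^{-1}h)\,dy$, Cauchy–Schwarz extends (2) to all $u>0$. For bounded $F$, Itô's formula gives
$$\operatorname{Var}P_{T-t}F(g_t)=\int_0^t\mathbb E|\nabla P_{T-s}F(g_s)|^2\,ds .$$
Applying this to centered $F$, and using density, we obtain
$$\rho^2(t,T)\le Ct/(T-t). \tag{5}$$
This proves (a). By (F2), inequality (5) also holds on every $G$ when $T\le1$.

**Case (c).** The group has a noncompact simple quotient, and hence an irreducible proximal representation of dimension at least two. Connectedness makes it strongly irreducible.

Choose a continuous function $\psi$ on projective space with $|\psi|\le1$ and stationary variance at least $1-\varepsilon$. Fix a point $o$ and set $F(g)=\psi(go)$. By (F4), as $t\to\infty$,
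$$\sup_{h\in G}\mathbb E|F(g_th)-F(g_t)|^2\to0,\qquad\liminf\operatorname{Var}F(g_t)\ge1-\varepsilon .$$
Fractional times are covered by the uniformity in (F4). Averaging over $h\sim\nu$ and letting $\varepsilon\to0$ proves (c). ∎

### B.3 From total variation to maximal correlation

Define the random variable
$$\Delta(t,u)=\|g_t\mu_u-\mu_{t+u}\|_{\rm tv}.$$
Directly from the definition, $\bar\rho^2(t,t+u)\le\mathbb E\,\Delta(t,u)^2$. For whitened features we use the good-$\lambda$ method of [18], followed by interpolation, whose use for measures of dependence appears in [19].

**Lemma B.1.** There is an absolute constant $C$ such that $\rho^2(t,t+u)\le C\,\mathbb E\Delta(t,u)$.

*Proof.* Put $\beta=2\,\mathbb E\Delta(t,u)$. For $s\le t$, take independent $g,g'\sim\mu_s$ and $h\sim\mu_{t-s}$. Convexity, left invariance and the triangle inequality give
$$\mathbb E\Delta(s,u)\le\mathbb E\|hg\mu_u-hg'\mu_u\|_{\rm tv}\le\beta .$$

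Fix $p>1$ and a bounded real function $F$. For $s\le t$, consider the continuous martingales
$$M_s=\mathbb E[F(g_{t+u})\mid\mathcal F_s],\qquad N_s=\mathbb E[|F(g_{t+u})|^p\mid\mathcal F_s].$$
For probability measures $P$ and $Q$, Hölder's inequality gives
$$|PF-QF|\le\|P-Q\|_{\rm tv}^{1-1/p}\,(P|F|^p+Q|F|^p)^{1/p}.$$
Apply this to the laws of $g_{t+u}$ given $\mathcal F_t$ and given $\mathcal F_\tau$, for a stopping time $\tau\le t$. The strong Markov property and Hölder's inequality yield
$$\mathbb E\big[|M_t-M_\tau|\,\big|\,\mathcal F_\tau\big]\le\beta^{1-1/p}(2N_\tau)^{1/p}. \tag{6}$$

Let $M^*=\sup_{s\le t}|M_s-M_0|$. Let $\tau$ and $\tau'$ be the first times that $|M_s-M_0|$ reaches $a$ and $2a$, capped at $t$. On $\{M^*\ge2a\}$, continuity gives $|M_{\tau'}-M_\tau|\ge a$. By Jensen's inequality and (6),
$$\mathbb P(M^*\ge2a\mid\mathcal F_\tau)\le\mathbf 1_{\{M^*\ge a\}}\,\beta^{1-1/p}(2N_\tau)^{1/p}/a .$$
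Split according to whether $\beta^{1-1/p}(2N_\tau)^{1/p}/a$ exceeds $2^{-p-1}$, and apply Markov's inequality to $N_\tau$:
$$\mathbb P(M^*\ge2a)\le2^{-p-1}\,\mathbb P(M^*\ge a)+C_p\,\beta^{p-1}N_0\,a^{-p}.$$
Multiply by $(2a)^p$ and take the supremum over $a$, which is finite because $F$ is bounded. This gives
$$\sup_aa^p\,\mathbb P(M^*\ge a)\le C_p\,\beta^{p-1}N_0 .$$

The linear map $F\mapsto M_t-M_0$ therefore has weak type $(p,p)$ with norm at most $C_p\beta^{1-1/p}$. Marcinkiewicz interpolation between $p=3/2$ and $p=3$ bounds its $L^2$ norm by $C(\beta^{1/3}\beta^{2/3})^{1/2}=C\beta^{1/2}$. ∎

### B.4 Absorbing exponentially large displacements

Let $G$ be amenable of exponential growth. Choose $H\in\mathfrak g$ on which no nonzero weight of $\operatorname{Ad}$ vanishes. Decompose $\mathfrak g=\bigoplus_a\mathfrak g_a$ according to the real parts of the eigenvalues of $\operatorname{ad}H$. Then $[\mathfrak g_a,\mathfrak g_{a'}]\subset\mathfrak g_{a+a'}$, and every ideal is graded.

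The next lemma is a probabilistic counterpart of exponential distortion [20].

**Lemma B.2.** If $G$ is also simply connected, there is a nonzero abelian ideal $\mathfrak b$ such that
$$\|e^Y\mu_u-\mu_u\|_{\rm tv}\le C\,\frac{\log(u+|Y|)}{\sqrt u}\qquad(Y\in\mathfrak b,\ u\ge2).$$

*Proof.* We may assume that $u$ is large.

**Choice of the ideal.** Let $\mathfrak a$ be minimal among the ideals not contained in $\mathfrak g_0$. Let $Z$ be maximal among the ideals of $\mathfrak g$ properly contained in $\mathfrak a$. Then $Z\subset\mathfrak g_0$, and $\mathfrak a/Z$ is irreducible with a weight $\chi\ne0$. Hence $\mathfrak a=V\oplus Z$, where $V=\mathfrak a\cap\mathfrak g_a$ for some $a\neq0$.

The grading gives $[V,V]=[V,Z]=0$. The center of $\mathfrak a$ is therefore an ideal of $\mathfrak g$ containing $V$, so $\mathfrak a$ is abelian by minimality.

Every $\mathfrak g_{a'}$ with $a'\ne0$ kills $Z$, and also kills $V$ unless $a'=-a$. With the Jacobi identity, this shows that $V+[\mathfrak g_{-a},V]$ is an ideal. Minimality gives
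$$Z=[\mathfrak g_{-a},V]. \tag{7}$$
We take $\mathfrak b=V$ if $Z=0$, and $\mathfrak b=Z$ otherwise.

**Reduction to linear algebra.** Let $n=\lfloor u\rfloor$. Let $\mathcal E$ be the event that
$$Y=\sum_{0\le i<n}\operatorname{Ad}(g_i)Y_i\quad\text{for some }Y_i\in\mathfrak a\text{ with }|Y_i|\le u^{-2}.$$
Condition on the images in $G/\exp\mathfrak a$ of the increments $\xi_i=g_i^{-1}g_{i+1}$. Since $\mathfrak a$ is abelian, these images determine $\mathcal E$ and a measurable choice of the $Y_i$. Replacing every $\xi_i$ by $e^{Y_i}\xi_i$ preserves the images and turns $g_n$ into $e^Yg_n$.

Conditionally, the $\xi_i$ are independent and have smooth densities on cosets of $\exp\mathfrak a$. The replacement costs at most $\sum_i|Y_i|J_i$ in total variation, where $J_i$ is the $L^1$ norm of the gradient of the $i$-th conditional density. By Fubini and (3), $\mathbb EJ_i\le C$. Thus
$$\|e^Y\mu_u-\mu_u\|_{\rm tv}\le2\,\mathbb P(\mathcal E^c)+C/u. \tag{8}$$

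Outside an event of probability $C/u$, we have $\Xi_n\le u$ for $\pi=\operatorname{Ad}$. In that case $\mathcal E$ holds as soon as $Y$ is a sum of at most $d+1$ terms
$$\operatorname{Ad}(g_s)Y',\qquad 0\le s\le u-1,\quad Y'\in\mathfrak a,\quad|Y'|\le u^{-4}. \tag{9}$$

Put $L=\log(1+|Y|)+C_1\log u$, with $C_1$ a large constant. Let $s_0$ be the first time that $\chi(g_s)=L$.

**a) The case $Z=0$.** The vector $\operatorname{Ad}(g_{s_0})^{-1}Y$ has norm $e^{-L}|Y|\le u^{-4}$. The reflection principle gives $\mathbb P(s_0>u-1)\le CL/\sqrt u$, and (8) proves the claim.

**b) The case $Z\ne0$.** Let $e^{\chi(g)}O(g)$ and $Q(g)$ denote the actions on $V\cong\mathfrak a/Z$ and on $Z$. The subspace $\operatorname{Ad}(g)V$ is the graph of a linear map $c(g):V\to Z$.

For $1\le j\le k:=\dim Z$, let $r_j$ be the first zero of $\chi(g_s)$ after $s_{j-1}$. Let $s_j$ be its first visit to $L$ after $r_j+1$. These are boundedly many Brownian passages, so
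$$\mathbb P(s_k>u-1)\le CL/\sqrt u .$$

Take $v_1,\dots,v_k$ uniform in the unit ball of $V$, independent of each other and of the path. Set
$$D_j=c(g_{s_j})-c(g_{s_{j-1}}),\qquad z_j=D_jv_j\in Z .$$
For $v\in V$, the vector $v+c(g_{s_j})v$ is the image under $\operatorname{Ad}(g_{s_j})$ of a vector of norm $e^{-L}|v|$. Each $z_j$ is a difference of two such vectors.

Suppose that every $z_j$ is at distance at least $u^{-C_2}$ from the span of the others. Then $Y=\sum_jy_jz_j$ with $|y_j|\le u^{C_2}|Y|$. This gives a representation of the form (9) if $s_k\le u-1$ and $C_1\ge C_2+5$. It remains to establish the distance bound, with $C_2$ independent of $L$.

**Anti-concentration.** Fix $j$. Choose a unit functional $\zeta$ on $Z$ that vanishes on the $z_i$ with $i\ne j$, as a measurable function of these vectors. For $w$ in a fixed basis of $\mathfrak g_{-a}$, put
$$A_w=Q(g_{r_j})\circ\operatorname{ad}w\circ O(g_{r_j})^{-1}:V\to Z .$$
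All weights on $Z$ vanish. If $\Xi_n\le u$ and $s_k\le u-1$, then (4) gives $\|Q(g_{r_j})^{-1}\|\le u^C$. By (7), some basis vector $w$ then satisfies $|\zeta A_w|\ge u^{-C_3}$. We bound the probability of
$$E_w=\{|\zeta A_w|\ge u^{-C_3},\ |\zeta D_j|<u^{-C_3-2}\}.$$

This event is determined by four independent objects: the path up to $r_j$, the increment $\xi=g_{r_j}^{-1}g_{r_j+1}$, the increments after $r_j+1$, and the $v_i$. Let $T_y$ replace $\xi$ by $e^{yw}\xi$. By (3), it changes their joint law by at most $C|y|$.

For $s\ge r_j+1$, the map $T_y$ multiplies $g_s$ on the left by $g_{r_j}e^{yw}g_{r_j}^{-1}$. Since $\chi(g_{r_j})=0$, this element acts on $\mathfrak a$ by
$$v+z\mapsto v+z+yA_wv .$$
It therefore leaves $\chi$ and all the passage times unchanged, and adds $yA_w$ to $c(g_{s_i})$ for every $i\ge j$. So $D_j$ becomes $D_j+yA_w$, while $\zeta$, $A_w$ and the other $D_i$ are unchanged.

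Consequently, the events $T_y^{-1}E_w$ for $y=2iu^{-2}$, $0\le i<n$, are disjoint. Each has probability at least $\mathbb P(E_w)-C/u$. Hence $\mathbb P(E_w)\le C/u$.

Finally, $v_j$ is independent of $(\zeta,D_j)$, so $|\zeta z_j|\ge|\zeta D_j|/u$ except with probability $C/u$. A union bound over $j$ and $w$ gives the distance bound with $C_2=C_3+3$. Thus $\mathbb P(\mathcal E^c)\le CL/\sqrt u$, and (8) completes the proof. ∎

### B.5 Upper bounds in case (b)

**Lemma B.3.** Let $G$ be amenable, $0<\kappa<1$ and $1\le p<\infty$. Then
$$\|\Delta(t,u)\|_{L^p}\le C_{\kappa,p}\,(t/u)^{\kappa/2}\qquad(1\le t\le u).$$

*Proof.* Total variation decreases under quotients, so we may assume that $G$ is simply connected. We may also assume $u\ge4t$. We induct on $\dim G$, for all $\kappa$ and $p$ at once.

Under polynomial growth, (2) holds at all times. It gives $\Delta(t,u)\le C(|g_t|+\mathbb E|g_t|)/\sqrt u$, and (F3) proves the claim.

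Otherwise, take $\mathfrak b$ from Lemma B.2. The subgroup $\exp\mathfrak b$ is closed because $G$ is simply connected. Let $\bar\Delta$ be the analogue of $\Delta$ on $G/\exp\mathfrak b$.

**Size of displacements.** By Ado's theorem, there is a representation $\pi$ of $G$ that is faithful on $\mathfrak g$ and sends the nilradical, hence $\mathfrak b$, to nilpotent matrices. Put $\ell(h)=\log\max\|\pi(h)^{\pm1}\|$. By (4),
$$\|\ell(g_s)\|_{L^r}\le C_r\sqrt s\qquad(s\ge1,\ r<\infty). \tag{10}$$
The logarithm of a unipotent matrix is a polynomial in that matrix. So if $h'=he^Y$ with $Y\in\mathfrak b$, then $\log(1+|Y|)\le C(1+\ell(h)+\ell(h'))$. For $u/2\le u'\le u$, Lemma B.2 gives
$$\|h\mu_{u'}-h'\mu_{u'}\|_{\rm tv}\le C\big(\log u+\ell(h)+\ell(h')\big)/\sqrt u. \tag{11}$$

**Matching in the quotient.** Condition on $g_t$. Let $s_j=2^jt$ for $0\le j\le J$, where $u/4<s_J\le u/2$. Start from the pair of measures $(g_t\mu_{s_0},\mu_{t+s_0})$.

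At stage $j$, remove from the current pair submeasures $(c_j,c_j')$ that both project to the minimum of the two projections in the quotient. If $j<J$, convolve the remainders with $\mu_{s_{j+1}-s_j}$ and continue.

After stage $j$, the projected remainders are mutually singular. Their difference is the projection of $g_t\mu_{s_j}-\mu_{t+s_j}$, so each has mass $\bar\Delta(t,s_j)/2$. The common mass $m_j$ of $c_j$ and $c_j'$ thus satisfies $m_0\le1$ and $m_j\le\bar\Delta(t,s_{j-1})$. Moreover,
$$\Delta(t,u)\le\bar\Delta(t,s_J)+\sum_{j=0}^J\|(c_j-c_j')\mu_{u-s_j}\|_{\rm tv}.$$

Couple $c_j$ and $c_j'$ over their common projection. By (11), the $j$-th summand is at most
$$Cu^{-1/2}\Big(m_j\log u+\int\ell\,d(c_j+c_j')\Big).$$
Since $c_j\le g_t\mu_{s_j}$, Hölder's inequality gives
$$\int\ell\,dc_j\le m_j^{1-1/r}\ \mathbb E[\ell(g_{t+s_j})^r\mid g_t]^{1/r}.$$
The same bound holds for $c_j'$ without the conditioning.

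Choose $\kappa'<1$ and $r$ with $\kappa'(1-1/r)\ge\kappa$. Apply Cauchy–Schwarz, (10), and the induction hypothesis with parameters $(\kappa',2p)$. We obtain
$$\|\Delta(t,u)\|_{L^p}\le C(t/u)^{\kappa/2}+\frac C{\sqrt u}\sum_{j=0}^J2^{-j\kappa/2}\big(\log u+\sqrt{s_j}\big)\le C(t/u)^{\kappa/2},$$
where the last step uses $t\ge1$. ∎

**Conclusion.** Let $T=(1+\alpha^2)t$. For $t\ge1$, Lemmas B.1 and B.3 give
$$\rho^2(t,T)\le C(t/T)^{\kappa/2},\qquad\bar\rho^2(t,T)\le C(t/T)^{\kappa}.$$
For $T\le1$, these bounds follow from (5). For $t<1<T$, the Markov property bounds either leakage by $\rho^2(t,1)$ times its value at $(1,T)$. Since $\rho^2(t,1)\le Ct$ by (5), the same bounds follow. Taking $\kappa$ close to $1$ proves the upper bounds in (b). ∎

### B.6 Lower bound in case (b)

**An affine action.** Let $\mathfrak n$ be the ideal generated by all $\mathfrak g_a$ with $a\ne0$. Let $\mathfrak n'$ be maximal among the ideals of $\mathfrak g$ properly contained in it.

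The irreducible module $U=\mathfrak n/\mathfrak n'$ has a weight $\chi\ne0$, since otherwise $\mathfrak n'$ would contain all the generators. By the grading, $U$ is abelian and $\mathfrak g/\mathfrak n'=U\rtimes\mathfrak h$, where $\mathfrak h$ is the part of degree zero. The universal cover of $G$ therefore acts on $U$ by
$$g\cdot y=e^{\chi(g)}O(g)y+b(g),$$
with $\mathfrak n$ generating all translations.

A central element commutes with all translations, so it acts as a translation. It also commutes with $\exp H$, whose only fixed point is $0$, so it acts trivially. The action thus descends to $G$.

**A leaking feature.** Let $T=(1+\alpha^2)t$, fix $z>0$, and put $A_s=\{|b(g_s)|\le e^{z\sqrt t}\}$. We claim that for $s\in\{t,T\}$,
$$\mathbb P\Big(A_s\ \triangle\ \big\{\max_{r\le s}\chi(g_r)\le z\sqrt t\big\}\Big)\to0\qquad(t\to\infty). \tag{12}$$

For one inclusion, use the identity $b(gh)=b(g)+e^{\chi(g)}O(g)b(h)$. It bounds $|b(g_s)|$ by $\exp(\max_{r\le s}\chi(g_r))$ times a variable of mean $O(s)$. So, up to vanishing probability, $A_s$ holds whenever the maximum is below $(z-\varepsilon)\sqrt t$.

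For the other, let $\xi\sim\mu_1$ and $y\in U$. By (3), translating the law of $\xi\cdot y$ by a vector $v$ changes it by at most $C|v|$. Comparing about $\varrho^{-1/2}$ disjoint translates shows that this law gives mass at most $C\sqrt\varrho$ to any ball of radius $\varrho$, uniformly in $y$.

Now suppose that $\chi(g_r)$ hits $(z+\varepsilon)\sqrt t$ before time $s-1$. Apply this small-ball bound to the next unit increment, conditioning on the earlier path and the later increments. The event $A_s$ then has conditional probability at most $Ce^{-\varepsilon\sqrt t/2}$. Letting $t\to\infty$ and then $\varepsilon\to0$ proves (12).

By Brownian scaling, $\mathbb P(A_t)$ tends to a limit $p_1$, while $\mathbb P(A_T)$ and $\mathbb P(A_t\cap A_T)$ tend to a common limit $p_2$. The squared correlation of the two indicators tends to
$$\frac{p_2(1-p_1)}{p_1(1-p_2)}.$$
As $z\to0$, the reflection principle gives $p_1,p_2\to0$ and $p_2/p_1\to(1+\alpha^2)^{-1/2}$. This completes the proof of Theorem 4.1. ∎

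## C Proof of Theorem 4.2

Let $\gamma_1,\gamma_2,\dots$ be i.i.d. letters and $W_n=\gamma_1\cdots\gamma_n$. The nuisance is $\gamma_1$, and the view contains $W_{m+1}$. Let $M_n$ be the multiset of the first $n$ letters.

### C.1 Upper bound in case (a)

In the next lemma, the letters may come from any countable alphabet mapped into the group.

**Lemma C.1.** Suppose that $|[G,G]|=q<\infty$. If $\mathbb E\psi(\gamma_1)=0$ and $\mathbb E\psi(\gamma_1)^2=1$, then
$$a_n:=\mathbb E\big(\mathbb E[\psi(\gamma_1)\mid M_n,W_n]\big)^2\le C_q\,n^{-1/2}.$$

Since maximal correlation is symmetric, this proves (a).

*Proof.* Given $M_n=M$, label its letters. Their order is uniform, and their product takes at most $q$ values. Let $P$ be the law of the product, and $P_x$ its law when the labeled letter $x$ comes first. Put
$$D(M)=\frac1n\sum_{x\in M}\sum_w\frac{(P_x(w)-P(w))^2}{P(w)}.$$
The variable $\mathbb E[\psi(\gamma_1)\mid M_n]$ is an empirical mean, of variance $1/n$. Cauchy–Schwarz and exchangeability give
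$$a_n\le1/n+\mathbb E\big[\psi(\gamma_1)^2D(M_n)\big]. \tag{13}$$

**Moving the first letter.** Fix $x$. Its centralizer $C(x)$ has index at most $q$. Order the other letters uniformly, and let $U_0,\dots,U_{n-1}$ be the prefix products. Let $J$ count those lying in $C(x)$.

Put $l=\lfloor(n-1)/2\rfloor$. For $0\le i\le l$, let $J_i$ count the $j\in[i,i+l]$ with $U_i^{-1}U_j\in C(x)$. All the $J_i$ have the same law, and $J_0\le J$. Among the indices $i\le l$ with a given coset $U_iC(x)$, at most $K$ can have $J_i\le K$. Hence $\mathbb P(J\le K)\le2qK/n$ for every $K\ge0$.

Inserting $x$ at a uniform position produces a uniform ordering of $M$. At $J$ of the positions, the product equals $xU_{n-1}$. Therefore
$$P(w)\ge\frac Kn\Big(P_x(w)-\frac{2qK}n\Big).$$
Choosing $K=nP_x(w)/(4q)$ gives
$$P_x(w)^2\le8q\,P(w). \tag{14}$$

**Entropy.** We use a conditional form of the entropy increment identity of [10]. Let $h(M)\in[0,\log q]$ be the entropy of $P$. Then
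$$I(M):=\frac1n\sum_x\mathrm{KL}(P_x\|P)=h(M)-\frac1n\sum_xh(M\setminus x).$$

Fix $0<\epsilon\le1$. If $P(w)\ge\epsilon^2$, then (14) gives
$$\frac{(P_x(w)-P(w))^2}{P(w)}\le\frac{4\sqrt{8q}}\epsilon\Big(\sqrt{P_x(w)}-\sqrt{P(w)}\Big)^2 .$$
If $P(w)<\epsilon^2$, then $w$ contributes at most $\max_xP_x(w)\le\sqrt{8q}\,\epsilon$ to $D(M)$. Since $\sum_w(\sqrt{P_x}-\sqrt P)^2\le\mathrm{KL}(P_x\|P)$, we obtain
$$D(M)\le\sqrt{8q}\,\big(4I(M)/\epsilon+q\epsilon\big). \tag{15}$$

Put $h_x(n)=\mathbb E[h(M_n)\mid\gamma_1=x]$. Then
$$\mathbb E[I(M_n)\mid\gamma_1=x]\le h_x(n)-h_x(n-1)+\frac{\log q}n .$$
The right side sums to at most $2\log q$ over $N<n\le2N$.

The sequence $a_n$ is nonincreasing, because $(M_{n+1},W_{n+1})$ is a function of $(M_n,W_n)$ and an independent letter. Averaging (13) and (15) over $N<n\le2N$, with $\epsilon=N^{-1/2}$, gives $a_{2N}\le C_qN^{-1/2}$. ∎

### C.2 Upper bound in case (b)

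Passing to a normal core, we find a normal subgroup $A$ of finite index $r$ with $[A,A]$ finite. Let $\tau_K$ be the time of the $K$-th return of the walk to $A$. The excursions between returns are i.i.d. words with products in $A$. Kac's formula on $G/A$ gives $\mathbb E\tau_K\le Kr$.

Let $n=m+1$ and $|F|\le1$. Put $\psi(\gamma_1)=\mathbb E[F(W_n)\mid\gamma_1]-\mathbb EF(W_n)$ and $v=\mathbb E|\psi|^2$, so that $|\psi|\le2$.

The variable $F(W_n)\mathbf 1_{\{\tau_K\le n\}}$ is determined by the multiset of the first $K$ excursions, their product, and the independent later letters. Apply Lemma C.1 coordinatewise, with excursions as letters:
$$v=\mathbb E\langle\psi(\gamma_1),F(W_n)\rangle\le\big(CK^{-1/2}v\big)^{1/2}+2Kr/n .$$
Taking $K=\lceil n^{2/3}\rceil$ gives $v\le Cn^{-1/3}$. ∎

### C.3 Lower bounds

We use two theorems of B. H. Neumann [21].

- **(N1)** Finitely many cosets of infinite-index subgroups cannot cover a group, and hence cannot cover a finite-index subgroup.
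- **(N2)** A group whose conjugacy classes have bounded size has finite commutator subgroup.

Let $G^*$ be an ultrapower of $G$ along a nonprincipal ultrafilter on $\mathbb N$. By Łoś's theorem, any finite system of inequations solvable in $G^*$ is solvable in $G$. Let $\Phi\trianglelefteq G^*$ consist of the elements with finitely many conjugates.

Suppose that $\Phi$ has finite index, and fix a transversal containing the identity. By countable saturation, for some $L$ its translates of $\{g:|g^{G^*}|\le L\}$ already cover $G^*$. Thus $\Phi=\{g:|g^{G^*}|\le L\}$. By Łoś's theorem and (N2), $G$ has a subgroup of the same index with finite commutator subgroup.

It follows that $\Phi$ has infinite index in case (c), and that $\Phi\ne G^*$ in case (b). We treat the two possibilities for the index of a proper $\Phi$. Call a word in $y_1,\dots,y_N$, without inverses, *simple* if no letter is repeated.

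**a) $\Phi$ has infinite index.** We construct $y_1,\dots,y_N$ such that distinct simple words have distinct values and nonempty ones lie outside $\Phi$.

Suppose some letters have been chosen, and let $p,p',s,s',w$ range over simple words in them. The elements $p'^{-1}p$ that lie in $\Phi$ have a common centralizer of finite index. By (N1), we can choose the next letter $y$ in this centralizer while avoiding all the conditions
$$pys\in\Phi,\qquad pys=w,\qquad pys=p'ys'\ \text{ with }p'^{-1}p\notin\Phi .$$
Indeed, each condition confines $y$ to a coset of an infinite-index subgroup. These subgroups are $\Phi$, the trivial group, and the centralizer of $p'^{-1}p$, respectively.

It remains to consider two simple words with $pys=p'ys'$ and $p'^{-1}p\in\Phi$. Since $y$ commutes with $p'^{-1}p$, we get $ps=p's'$. By induction these are the same word, so one of $p,p'$ is a prefix of the other. The remaining segment is a simple word in $\Phi$, hence empty. Thus $p=p'$ and $s=s'$ as words, which completes the construction.

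Transfer the distinctness of simple words to $G$, and let $\mu$ be uniform on $y_1,\dots,y_N$. With probability at least $1-(m+1)^2/N$, the sampled word is simple, and its value determines its first letter. Take $N$ even and let $F=\pm1$ record the parity of the decoded index. As $N\to\infty$, this gives $\bar\Lambda_m=\Lambda_m=1$.

**b) $\Phi$ is proper and has finite index.** By the discussion above and (N2), $[\Phi,\Phi]$ is finite. Pick $x\notin\Phi$, and let $\varphi$ be the automorphism of $A=\Phi/[\Phi,\Phi]$ induced by $y\mapsto x^{-1}yx$.

The map $\varphi-1$ has infinite image. Otherwise $x$ would have finitely many conjugates under $\Phi$, and hence under $G^*$. In particular $A$ is infinite, so $\varphi$ also has infinite image.

We choose $y_1,\dots,y_N\in\Phi$ such that
$$pxs\ne xw\quad\text{whenever $ps$ and $w$ are simple and $p$ is nonempty.} \tag{16}$$
Equality would imply $\varphi(p)+s-w=0$ in $A$. The left side defines a homomorphism $A^N\to A$. On a coordinate occurring in $p$, it equals $\varphi$ or $\varphi-1$, so its kernel has infinite index. By (N1), all these kernels can be avoided.

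In addition, no $xw$ is a product of the $y_i$, because $x\notin\Phi$. Transfer these inequations and (16) to $G$, for words of length at most $m+1$.

Let $\mu=\epsilon\delta_x+\frac{1-\epsilon}N\sum_i\delta_{y_i}$. Let $E$ be the event that $W_{m+1}=xw$ for some simple word $w$ of length $m$. This event requires an occurrence of $x$. If $x$ occurs exactly once and is not first, (16) forces a repeated label. Hence, as $\epsilon\to0$,
$$\mathbb P(E,\ \gamma_1=x)\ge\epsilon\Big(1-\frac{m^2}N\Big)-O(\epsilon^2),\qquad\mathbb P(E)\le\epsilon\Big(1+\frac{m^3}N\Big)+O(\epsilon^2).$$
Since $\mathbb P(\gamma_1=x)=\epsilon$, the correlation of $\mathbf 1_E$ and $\mathbf 1_{\{\gamma_1=x\}}$ tends to $1$ as $\epsilon\to0$ and then $N\to\infty$. Thus $\Lambda_m=1$, which completes the proof of Theorem 4.2. ∎
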